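# A short proof of subsequential convergence for a proximal ADMM with nonconvex constraints and bounded multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract** Peng, Chen and Zhu introduced a proximal alternating direction method of multipliers for problems with Lipschitz nonconvex equality constraints. We give a short proof of their theorem that every accumulation point of the iterates is a Karush–Kuhn–Tucker point. As in their analysis, the subproblems are solved exactly, the multipliers and proximal parameters are bounded, and every dual step satisfies their line-search conditions. The proof takes limits in the inequalities that define the two primal steps and differentiates only at the limit point. It needs only locally Lipschitz data, and no convexity of the subproblems. Accumulation points exist if, in addition, the objective has bounded sublevel sets. An example shows that neither this condition nor the upper bound on the proximal parameters can simply be omitted.

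**Keywords** Alternating direction method of multipliers · Proximal point method · Nonconvex constraints · Karush–Kuhn–Tucker point · Subsequential convergence

## 1 Introduction

Global placement of an integrated circuit seeks cell positions that keep the wires short and give each bin of the chip a prescribed density. In the model of Peng, Chen and Zhu [8], the wire length is a convex function of the horizontal coordinates plus a convex function of the vertical ones. The densities are sums of products of piecewise linear functions, and they couple the two groups of coordinates. This leads to the problem

$$
\min\ \theta_1(x)+\theta_2(y)\quad\text{s.t.}\quad \Phi(x,y)=b,\qquad x\in\mathbb R^{n_1},\ y\in\mathbb R^{n_2}, \tag{1.1}
$$

where $\Phi$ takes values in $\mathbb R^m$.

For (1.1), a proximal alternating direction method of multipliers (proximal ADMM) with a line search on the dual step was proposed in [8]. The main theorem there says that, if the multipliers are bounded and the proximal parameters are suitably chosen, the accumulation points of the iterates are Karush–Kuhn–Tucker (KKT) points. Its proof first makes the subproblems strongly convex, using bounds on $\Phi$ and its Jacobians. It then shows that the primal and dual steps vanish, and estimates a perturbed optimality condition for each block.

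The aim of this paper is a simpler proof of that theorem. The line search makes the augmented Lagrangian values nonincreasing up to a summable error, so one accumulation point forces them to converge. The inequalities defining the primal steps then pass to the limit by continuity, and Fermat's rule at the limit gives the KKT conditions. The whole argument consists of Lemma 3.1 and Theorem 4.1.

We know of no proof for this scheme other than the original one, but several related arguments are close to ours.

- Xu, Yin, Wen and Zhang [10, Theorem 2.1] treat an ADMM for matrix factorization whose multipliers are bounded and have square-summable increments. They use blockwise strong convexity and a global lower bound, and then take limits in the update equations.
- Li and Yuan [6, Proposition 2.7] pass from vanishing steps to KKT points for smooth dynamics constraints.
- Taking limits in function values is a known device for block minimization without multipliers. We take it from Razaviyayn, Hong and Luo [9, Theorems 1 and 2]. Hien and Papadimitriou [5] use it for an ADMM with constraints $\phi(x)+By=0$, where $\phi$ is smooth.
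- The descent inequality for proximal alternating steps is standard, see Attouch et al. [1]. So is the device of adding the tail of a summable series to obtain a monotone sequence.

Our contribution is to show that the last two items suffice for the theorem of [8]. The resulting proof needs no strong convexity, no global lower bound, no estimate of the multiplier increments and no subgradient at any iterate. The different task of controlling the dual ascent through the structure of the problem is studied in, for example, [2, 5, 6, 7].

Two points in the statement of [8] require care. First, its proof uses an upper bound on the proximal parameters without stating one, and we make this bound explicit. Second, it asserts that its assumptions give bounded level sets, and hence accumulation points. That assertion is false in general, so we prove existence when the objective has bounded sublevel sets. Example 5.1 justifies both changes.

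Section 2 recalls the method and lists the assumptions. Section 3 derives the basic inequalities, and Sect. 4 proves the theorem. Section 5 treats the self-adaptive parameter rule and gives the example. Section 6 contains closing remarks.

## 2 The method

Write $z=(x,y)$, $\theta(z)=\theta_1(x)+\theta_2(y)$ and $c(z)=\Phi(z)-b$. The augmented Lagrangian is

$$
L_\rho(x,y,\lambda)=\theta(z)+\lambda^Tc(z)+\frac{\rho}{2}\|c(z)\|^2. \tag{2.1}
$$

Starting from $(x^0,y^0,\lambda^0)$ and $\rho_0>0$, the method of [8] computes

$$
x^{k+1}\in\operatorname*{Argmin}_x\Big\{L_{\rho_k}(x,y^k,\lambda^k)+\frac{r_k}{2}\|x-x^k\|^2\Big\}, \tag{2.2a}
$$

$$
y^{k+1}\in\operatorname*{Argmin}_y\Big\{L_{\rho_k}(x^{k+1},y,\lambda^k)+\frac{s_k}{2}\|y-y^k\|^2\Big\}, \tag{2.2b}
$$

$$
\rho_{k+1}=\max\{10\|\lambda^k\|_\infty,\rho_k\},\qquad
\lambda^{k+1}=\lambda^k+\alpha_k\rho_{k+1}c(z^{k+1}). \tag{2.2c}
$$

The step length $\alpha_k>0$ is required to satisfy

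$$
\alpha_k\rho_{k+1}\ge\beta,\qquad
L_{\rho_{k+1}}(z^{k+1},\lambda^{k+1})-L_{\rho_k}(z^{k+1},\lambda^k)\le\frac{\eta_k}{\alpha_k}, \tag{2.3}
$$

where $\beta>0$, $\eta_k\ge0$ and $\sum_k\eta_k<\infty$. Throughout, $\{(x^k,y^k,\lambda^k)\}$ is an infinite sequence satisfying (2.2) and (2.3). The minimizers need not be unique.

We use the following assumptions.

**A.** The functions $\theta_1$, $\theta_2$ and $\Phi$ are locally Lipschitz.

**B.** There is $\Lambda$ such that $\|\lambda^k\|\le\Lambda$ for all $k$.

**C.** There are $0<\tau\le R$ such that $r_k,s_k\in[\tau,R]$ for all $k$.

Assumption A holds in the setting of [8], where $\theta_1,\theta_2$ are finite convex functions and $\Phi$ is Lipschitz. Assumption B is one of the hypotheses of [8]. The lower bound in C follows from the parameter choice in [8, Theorem 3.1], and the upper bound is used there to obtain (4.13) and (4.18).

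Our main theorem does not need the other hypotheses of [8]. These are boundedness of $\Phi$, boundedness and Lipschitz continuity of its Jacobians, and the existence of a KKT point satisfying a constraint qualification.

By B and (2.2c),

$$
\rho_k\le\rho_{k+1}\le\varrho:=\max\{\rho_0,10\Lambda\}.
$$

## 3 Preliminaries

The symbol $\partial$ denotes Clarke's generalized gradient or Jacobian. For a convex function it is the usual subdifferential. Let $\partial_x\Phi(x,y)$ and $\partial_y\Phi(x,y)$ be the generalized Jacobians of $\Phi(\cdot,y)$ at $x$ and of $\Phi(x,\cdot)$ at $y$. As in [8], a triple $(\bar x,\bar y,\bar\lambda)$ is a *KKT point* if

$$
0\in\partial\theta_1(\bar x)+\partial_x\Phi(\bar z)^T\bar\lambda,\qquad
0\in\partial\theta_2(\bar y)+\partial_y\Phi(\bar z)^T\bar\lambda,\qquad
c(\bar z)=0. \tag{3.1}
$$

The only external result we need is Fermat's rule, combined with the sum and chain rules [3, Propositions 2.2.4, 2.3.2, 2.3.3 and Theorem 2.6.6]. If $h$ and $F$ are locally Lipschitz, $g$ and $\psi$ are continuously differentiable, and $\bar u$ minimizes $h+g\circ F+\psi$ over $\mathbb R^n$, then

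$$
0\in\partial h(\bar u)+\partial F(\bar u)^T\nabla g(F(\bar u))+\nabla\psi(\bar u). \tag{3.2}
$$

Put

$$
L_k(x,y)=L_{\rho_k}(x,y,\lambda^k),\qquad v_k=L_k(z^k),\qquad \varepsilon_k=\frac{\varrho\,\eta_k}{\beta},
$$

$$
p_k=\frac{r_k}{2}\|x^{k+1}-x^k\|^2,\qquad q_k=\frac{s_k}{2}\|y^{k+1}-y^k\|^2.
$$

Note that $\sum_k\varepsilon_k<\infty$.

**Lemma 3.1** *Suppose B holds. Then $c(z^k)\to0$, and for all $k$, $x$ and $y$,*

$$
v_{k+1}-\varepsilon_k+q_k\le L_k(x^{k+1},y)+\frac{s_k}{2}\|y-y^k\|^2, \tag{3.3}
$$

$$
v_{k+1}-\varepsilon_k+q_k+p_k\le L_k(x,y^k)+\frac{r_k}{2}\|x-x^k\|^2. \tag{3.4}
$$

*Proof* By (2.2c), the difference $v_{k+1}-L_k(z^{k+1})$ equals $\big(\alpha_k\rho_{k+1}+\frac12(\rho_{k+1}-\rho_k)\big)\|c(z^{k+1})\|^2$. Since $\rho_{k+1}\ge\rho_k$ and $1/\alpha_k\le\varrho/\beta$, condition (2.3) gives

$$
\alpha_k\rho_{k+1}\|c(z^{k+1})\|^2\le v_{k+1}-L_k(z^{k+1})\le\frac{\eta_k}{\alpha_k}\le\varepsilon_k. \tag{3.5}
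$$

Thus $\beta\|c(z^{k+1})\|^2\le\varepsilon_k\to0$. Also $v_{k+1}-\varepsilon_k\le L_k(z^{k+1})$, so (3.3) follows from (2.2b). To get (3.4), put $y=y^k$ in (3.3), add $p_k$ to both sides and apply (2.2a). □

## 4 Convergence analysis

**Theorem 4.1** *Suppose A, B and C hold. Then every accumulation point $(\bar x,\bar y,\bar\lambda)$ of a sequence satisfying (2.2) and (2.3) is a KKT point of (1.1).*

*Proof* Let $(x^k,y^k,\lambda^k)\to(\bar x,\bar y,\bar\lambda)$ along an index set $\mathcal N$. Since $c(z^k)\to0$, we have $c(\bar z)=0$, and $v_k\to\theta(\bar z)$ along $\mathcal N$. The choice $x=x^k$ in (3.4) gives

$$
v_{k+1}+p_k+q_k\le v_k+\varepsilon_k. \tag{4.1}
$$

Hence $v_k+\sum_{j\ge k}\varepsilon_j$ is nonincreasing. It tends to $\theta(\bar z)$ along $\mathcal N$, and therefore along the whole sequence. So $v_k\to\theta(\bar z)$, and (4.1) yields $p_k+q_k\to0$. As $r_k\ge\tau$, it follows that $x^{k+1}\to\bar x$ along $\mathcal N$.

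On the right-hand sides of (3.4) and (3.3), increase $\rho_k$ to $\varrho$ and increase $r_k,s_k$ to $R$. Letting $k\to\infty$ in $\mathcal N$, we obtain

$$
\theta(\bar z)\le L_\varrho(x,\bar y,\bar\lambda)+\frac R2\|x-\bar x\|^2\qquad\text{for all }x, \tag{4.2a}
$$

$$
\theta(\bar z)\le L_\varrho(\bar x,y,\bar\lambda)+\frac R2\|y-\bar y\|^2\qquad\text{for all }y. \tag{4.2b}
$$

Because $c(\bar z)=0$, equality holds at $x=\bar x$ and at $y=\bar y$. These points therefore minimize the respective right-hand sides.

Apply (3.2) to each minimization with $g(w)=\bar\lambda^T(w-b)+\frac\varrho2\|w-b\|^2$, taking $F=\Phi(\cdot,\bar y)$ and $F=\Phi(\bar x,\cdot)$ in turn. The proximal terms have zero gradient at the minimizers, and $\nabla g(\Phi(\bar z))=\nabla g(b)=\bar\lambda$. This gives the two inclusions in (3.1). □

**Remark 4.1** Differentiating after taking the limit is what allows a nonsmooth $\Phi$, such as the placement densities. In the opposite order one needs the partial Jacobians to have closed graphs, and this can fail. For $\Phi(x,y)=\max\{-|y|,\min\{x,|y|\}\}$, we have $\partial_x\Phi(0,y)=\{1\}$ when $y\ne0$, but $\partial_x\Phi(0,0)=\{0\}$.

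The next result concerns existence. For bounded $\Phi$, its extra hypothesis follows from the level-set property asserted at the start of [8, Sect. 4].

**Corollary 4.1** *Suppose A, B and C hold and $\theta$ has bounded sublevel sets. Then the sequence is bounded, and each of its subsequences has a further subsequence converging to a KKT point.*

*Proof* By Lemma 3.1 and B, $v_k-\theta(z^k)\to0$. Inequality (4.1), which is (3.4) at $x=x^k$, gives $v_k\le v_0+\sum_j\varepsilon_j$. Thus $\theta(z^k)$ is bounded above, and $\{z^k\}$ is bounded. Now use B and Theorem 4.1. □

On the way to its main theorem, [8] shows that the steps and the KKT residuals tend to zero (Lemmas 4.1–4.2 and Theorems 4.1–4.3 there). We did not need the residual estimates above, but they are easily recovered. For them we assume bounded, uniformly continuous Jacobians. This is implied by the ordinary Lipschitz continuity of the Jacobians used in the proofs of [8], although its displayed conditions (2.11) are written with mixed differences.

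**Corollary 4.2** *Suppose A, B and C hold and the sequence has an accumulation point. Then $c(z^k)$, $z^{k+1}-z^k$ and $\lambda^{k+1}-\lambda^k$ tend to zero. Suppose also that $\Phi$ is differentiable and its partial Jacobians $J=\Phi'_x$ and $K=\Phi'_y$ are bounded and uniformly continuous. Then there are $\zeta^k\in\partial\theta_1(x^k)$ and $\varsigma^k\in\partial\theta_2(y^k)$ such that*

$$
\zeta^k+J(z^k)^T\lambda^k\to0,\qquad \varsigma^k+K(z^k)^T\lambda^k\to0.
$$

*Proof* We have shown that $c(z^k)\to0$ and $p_k+q_k\to0$. By C, $z^{k+1}-z^k\to0$. Multiplying (3.5) by $\alpha_k\rho_{k+1}$ gives

$$
\|\lambda^{k+1}-\lambda^k\|^2\le\varrho\,\eta_k\to0. \tag{4.3}
$$

Under the additional hypothesis, (3.2) applied to (2.2a) shows that

$$
\zeta^{k+1}:=-J(x^{k+1},y^k)^T\big[\lambda^k+\rho_kc(x^{k+1},y^k)\big]-r_k(x^{k+1}-x^k)\in\partial\theta_1(x^{k+1}).
$$

Both $c$ and $J$ are uniformly continuous. Hence the bracket is $\lambda^{k+1}+o(1)$, and $J(x^{k+1},y^k)=J(z^{k+1})+o(1)$. The last term is $o(1)$ by C. Since $J$ and $\lambda^k$ are bounded, the first limit follows. The second follows in the same way from (2.2b), with $K$ and $c$ evaluated at $z^{k+1}$. □

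## 5 The self-adaptive rule and an example

### 5.1 The self-adaptive rule

The implementation in [8, Sect. 5.1] increases $r_k$ only if the $x$-step lowers $L_k$ by less than $p_k/2$. An exact solution of (2.2a) lowers $L_k$ by at least $p_k$, so no increase ever occurs. The same is true of $s_k$. With exact subproblem solutions, the parameters are therefore bounded above. However, the rule may reduce them and imposes no positive lower bound.

To cover this case, we test the $y$-step that leads to an iterate instead of the one that follows it. This idea comes from the two-block Gauss–Seidel analysis of Grippo and Sciandrone [4].

**Theorem 5.1** *Suppose A and B hold and $r_k,s_k\in[0,R]$ for all $k$. Then every accumulation point of a sequence satisfying (2.2) and (2.3) is a KKT point of (1.1).*

*Proof* The proof of Theorem 4.1 used $\tau>0$ only to obtain (4.2b). Consider instead (3.3) for the indices $k$ with $k+1\in\mathcal N$. Along these indices $z^{k+1}\to\bar z$. Also $\lambda^k\to\bar\lambda$ by (4.3), which does not depend on C. Moreover,

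$$
\frac{s_k}{2}\|y-y^k\|^2\le R\|y-y^{k+1}\|^2+2q_k,
$$

and $q_k\to0$. Taking the limit gives (4.2b) with $R$ in place of $R/2$. The rest of the proof is unchanged. □

### 5.2 An example

**Example 5.1** Let $n_1=n_2=m=1$ and $b=0$. Take

$$
\theta_1(x)=x,\qquad\theta_2(y)=\tfrac12y^2,\qquad\Phi(x,y)=\varphi(x),
$$

where $\varphi$ is smooth, is supported in $[1,3]$, and satisfies $\varphi(2)=0$ and $\varphi'(2)=1$. Then $\Phi$ and its Jacobians are bounded and Lipschitz, and their mixed differences vanish. The triple $(2,0,-1)$ is a KKT point at which the constraint gradient is nonzero.

Start from $(0,0,0)$ with $\rho_0=1$. Use any $r_k=s_k>0$, together with $\alpha_k=\beta=1$ and $\eta_k=0$. We claim that

$$
x^k=-\sum_{j<k}\frac1{r_j},\qquad y^k=0,\qquad\lambda^k=0,\qquad\rho_k=1.
$$

Suppose this holds at step $k$. Subproblem (2.2a) minimizes $x+\frac{r_k}{2}(x-x^k)^2+\frac12\varphi(x)^2$. The sum of the first two terms has the unique minimizer $x^k-1/r_k<0$, and the nonnegative third term vanishes there. So $x^{k+1}=x^k-1/r_k$. Next, $y^{k+1}=0$ and $c(z^{k+1})=0$. Hence $\lambda^{k+1}=0$, $\rho_{k+1}=1$, and (2.3) holds. This proves the claim.

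Now fix $r\ge1$ above the threshold of [8, Theorem 3.1]. Both of the following choices satisfy all the hypotheses stated in [8].

1. If $r_k=r$, then $x^k=-k/r$, and the sequence has no accumulation point.
2. If $r_k=2^kr$, then $x^k\to-2/r$. At the limit $\theta_1'=1$ and $\varphi'=0$, so no multiplier makes it a KKT point. The iterates are the same if $\theta_1(x)=|x+3|$, and then $\theta$ has bounded sublevel sets.

Thus the existence of accumulation points needs an additional hypothesis, and the upper bound in C cannot simply be deleted.

## 6 Concluding remarks

For exact subproblem solutions, bounded multipliers, bounded proximal parameters and dual steps satisfying (2.3), the theorem of [8] follows from one monotone sequence and Fermat's rule at the limit. The proof also gives the global blockwise minimality (4.2), from which the KKT conditions are read off.

The result remains conditional in the same way as the original. By (3.5), the line-search conditions force $\sum_k\|c(z^k)\|^2<\infty$. Neither [8] nor this paper shows that they can be met on every problem, or that the multipliers stay bounded. We also make no claim about convergence of the whole sequence, or about inexact solutions of the subproblems.
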